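# A modified extragradient method for stochastic hierarchical games with logarithmically many follower solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone games in which each of $N$ leaders minimizes an expected loss plus a convex term that depends on a follower's response. The method of Cui, Shanbhag and Staudigl reaches expected gap $\varepsilon$ with $O(\varepsilon^{-3})$ samples and as many lower-level solves per leader. Later schemes bring both counts to about $\varepsilon^{-2}$. We show that the two counts can be decoupled. Our method uses the optimal, dimension-free number $O(\varepsilon^{-2})$ of samples, while a leader with $n_i$ variables solves its follower's problem only $O(n_i^2\log(N/\varepsilon))$ times in expectation. This is optimal up to logarithmic factors at high accuracy. If a solve also returns a hypergradient, the count falls to $O(n_i\log(N/\varepsilon))$, which for fixed $N$ is optimal up to a constant. We also prove almost sure convergence to the least-norm equilibrium, allow lower-level errors nearly linear in $\varepsilon$, and treat leaders who share a follower.

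## 1 Introduction

Consider $N$ leaders. Given the rivals' decisions $x_{-i}$, leader $i$ solves

$$
\min_{x_i\in\mathcal X_i}\; f_i(x_i,x_{-i})+g_i(x_i,y_i(x_i)).\tag{P}
$$

Here $\mathcal X_i\subset\mathbb R^{n_i}$, the loss $f_i$ is an expectation, and the follower's response $y_i(x_i)\in\mathcal Y_i$ solves the variational inequality

$$
\langle\phi_i(x_i,y_i(x_i)),\,y-y_i(x_i)\rangle\ge0\qquad\forall y\in\mathcal Y_i .
$$

This is the model of Cui, Shanbhag and Staudigl [1]. It covers leader–follower games and, for $N=1$, stochastic programs with equilibrium constraints.

An algorithm for (P) consumes two resources: sampled gradients of the $f_i$, and solutions of the followers' problems. The second is usually far more expensive. We show that both can be brought close to their lower bounds by the same algorithm.

### 1.1 Our contributions and related work

**Hierarchical games.** Building on [2, 3], the authors of [1] combine smoothing, regularization and variance reduction. They prove almost sure convergence to the least-norm equilibrium. They also reach expected gap $\varepsilon$ with $O(\varepsilon^{-3})$ samples and follower solves per leader, with lower-level errors of order $\varepsilon^2$.

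Lei, Shanbhag and Chen [4] need $O(\varepsilon^{-2-a})$ iterations, for small $a>0$, in networked aggregative games. For $N=1$, the scheme of [3] needs $O(\varepsilon^{-2})$, and the estimator of [5] makes the dependence on the dimension linear. These methods solve follower problems at every iteration. So do the recent methods for nonconvex models [6, 7].

The table compares the counts when a solve reveals only the follower's response. We write $n=\sum_i n_i$. Dimension factors are omitted in the first two rows, and $\tilde O$ hides logarithms.

| Method | Samples | Solves by leader $i$ |
|---|---|---|
| Variance-reduced scheme [1] | $O(\varepsilon^{-3})$ | $O(\varepsilon^{-3})$ |
| Iterative Tikhonov scheme [4] | $O(\varepsilon^{-2-a})$ | $O(\varepsilon^{-2-a})$ |
| Two-point smoothing [3, 5], at best | $O(\varepsilon^{-2})$ | $O(n_i\varepsilon^{-2})$ |
| Cutting planes [8] on the whole game, with mini-batches and finite differences | $\tilde O(n\varepsilon^{-2})$ | $\tilde O(nn_i)$ |
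| **Theorem 4.5** | $O(\varepsilon^{-2})$ | $O(n_i^2\log(N/\varepsilon))$ |

Our sample bound involves neither the dimension nor the Lipschitz constants of the hierarchical terms. Our bound on the solves involves neither the noise level nor the rivals' dimensions. Two-point methods remain preferable at low accuracy, when $\varepsilon^{-2}$ is below about $n_i$.

**Cutting planes and separation of oracle costs.** Sliding methods [9] separate the costs of two oracles, but both counts stay polynomial in $1/\varepsilon$. The work closest to ours is that of Dong, Jiang, Lee, Padmanabhan and Ye [10]. They minimize a sum of convex functions, of $n_i$ variables each, with $\tilde O(\sum_i n_i)$ subgradient calls. They measure progress through the common objective, which a game does not have. Our hypergradient bound is a counterpart of theirs for stochastic monotone games, and it holds for each leader separately.

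**Origin of the tools.**

- The outer loop is Tseng's method [11] with a recycled gradient [12]. Its stochastic analysis is standard [13].
- The lifting in Section 3.2 is that of Fitzpatrick [14], and the forecasts follow Blackwell's approachability principle [15].
- The alternative "either respond or cut" resembles the semi-separation oracles of [16].
- Our potential is the characteristic function of a cone [17]. Related potentials appear in [10], and cuts near a centroid are analyzed in [18].
- Finite differences at a random nearby point come from [19].

Our contribution is the inner loop built from these tools. It replaces arbitrarily many proximal steps on a hierarchical term at the oracle cost of a single minimization.

## 2 Preliminaries

Norms are Euclidean, $\mathbb B$ is the unit ball, and $\Pi_X$ is the projection onto $X$. Put $\mathcal X=\prod_i\mathcal X_i$.

**Assumption 1.** Each $\mathcal Y_i$ is nonempty, closed and convex. Each $\phi_i(x_i,\cdot)$ is strongly monotone and Lipschitz.

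Thus $y_i(x_i)$ is unique. Define $h_i(x_i)=g_i(x_i,y_i(x_i))$ and $h(x)=\sum_i h_i(x_i)$.

**Assumption 2.**

1. $\mathcal X_i$ is compact and convex, with diameter at most $D_i$. We put $D^2=\sum_iD_i^2$.
2. $h_i$ is convex and $G_i$-Lipschitz on $\mathcal X_i$, and $g_i(x_i,\cdot)$ is $M_i$-Lipschitz.
3. $f_i$ is convex and differentiable in $x_i$. The operator $V=(\nabla_{x_i}f_i)_i$ is monotone and $L$-Lipschitz on $\mathcal X$.

**Assumption 3.** At any $x\in\mathcal X$ one can draw a fresh sample $\hat V(x,\xi)$ with mean $V(x)$ and $\mathbb E\|\hat V(x,\xi)-V(x)\|^2\le\sigma^2$.

These conditions hold in the setting of [1]. We need neither Lipschitz samples nor any data outside $\mathcal X$. By passing to affine hulls, we may assume that each $\mathcal X_i$ has interior points.

The leaders' equilibria are the points $x^*\in\mathcal X$ with

$$
\langle V(x^*),u-x^*\rangle+h(u)-h(x^*)\ge0\qquad\forall u\in\mathcal X.\tag{2.1}
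$$

As in [1], we measure accuracy by the gap function

$$
\Gamma(x)=\sup_{u\in\mathcal X}\{\langle V(u),x-u\rangle+h(x)-h(u)\}.
$$

A *follower solve* at $x_i\in\mathcal X_i$ gives one of two kinds of feedback.

- **Value feedback** is the model of [1]. The leader learns $y_i(x_i)$, and hence $h_i(x_i)$.
- **Hypergradient feedback** also provides a subgradient of $h_i$ at $x_i$, for example from the follower's multipliers.

We call $w$ a *$\delta$-subgradient* of $h_i$ at $x_i$ if $h_i(u)\ge h_i(x_i)+\langle w,u-x_i\rangle-\delta$ for all $u\in\mathcal X_i$. At every point of $\mathcal X_i$ there is an exact subgradient of norm at most $G_i$, because $x\mapsto\min_{u\in\mathcal X_i}\{h_i(u)+G_i\|x-u\|\}$ is a convex $G_i$-Lipschitz extension of $h_i$.

## 3 A forward-backward-forward algorithm with forecast hypergradients

For a target accuracy $\varepsilon>0$, set

$$
T=\Big\lceil\frac{5LD^2}{\varepsilon}+\frac{144\sigma^2D^2}{\varepsilon^2}\Big\rceil,\qquad
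\gamma=\min\Big\{\frac1{3L},\frac{D}{\sigma\sqrt{8T}}\Big\},\qquad
\delta_i=\min\Big\{1,\frac{\varepsilon}{9NG_iD_i}\Big\}.\tag{3.1}
$$

### 3.1 The outer loop

> **Algorithm 1.** Choose $x_0\in\mathcal X$. Put $z_1=x_0$ and $\hat V_0=\hat V(x_0,\xi_0)$. For $t=1,\dots,T$:
>
> 1. Put $p_t=z_t-\gamma\hat V_{t-1}$.
> 2. Each leader $i$ sends the request $p_{t,i}$ to its own copy of Algorithm 2 and receives $x_{t,i}\in\mathcal X_i$.
> 3. Draw $\hat V_t=\hat V(x_t,\xi_t)$ and put $z_{t+1}=x_t-\gamma(\hat V_t-\hat V_{t-1})$.
>
> Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.

Step 2 takes the place of a proximal step on $h_i$.

### 3.2 The inner loop

Fix a leader and write $d=n_i$ and $\delta=\delta_i$. Rescale points and requests by $x\mapsto(x-x_{0,i})/D_i$. Divide $h_i$ by $G_iD_i$, and multiply $\gamma$ by $G_i/D_i$. Within the inner loop, $X$, $h$ and $\gamma$ denote the rescaled objects. Then $0\in X\subset\mathbb B$, and $h$ is $1$-Lipschitz.

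Under value feedback, subtract from $h$ the value observed at $0$. This costs one solve. Under hypergradient feedback values are never used, and we normalize $h(0)=0$. In both cases, including the inexact ones below, $|h|\le2$. Hence the conjugate $h^*(v)=\max_{x\in X}\{\langle v,x\rangle-h(x)\}$ satisfies $|h^*|\le3$ on $\mathbb B$.

**The lifting.** Let $m=2d+3$. We identify linear functionals on $\mathbb R^m$ with vectors, and let $\tau$ be the first coordinate functional. Define the cones

$$
\begin{aligned}
\mathcal C_0&=\{t(1,u,v,a,b):\ t\ge0,\ u\in X,\ v\in\mathbb B,\ a,b\in[-4,4]\},\\
\mathcal K&=\{t(1,u,v,a,b)\in\mathcal C_0:\ a\ge h(u),\ b\ge h^*(v)\},\\
\mathcal K_0&=\{t(1,u,v,a,b)\in\mathcal C_0:\ a,b\ge3\}\subset\mathcal K .
\end{aligned}
$$

The *excess* of a nonzero point $q=\tau(q)(1,u,v,a,b)$ is $\operatorname{exc}(q)=a+b-\langle u,v\rangle$. For $x,w\in\mathbb R^d$, define the linear functional

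$$
\begin{aligned}
\ell_{x,w}(q)&=\tau(q)\big(a+b-\langle w,u\rangle-\langle v,x\rangle+\langle w,x\rangle\big)\\
&=\tau(q)\big(\operatorname{exc}(q)+\langle v-w,u-x\rangle\big).
\end{aligned}\tag{3.2}
$$

If $x,w\in\mathbb B$, then $|\ell_{x,w}|\le11\tau$ on $\mathcal C_0$.

**The state.** The leader stores a closed convex cone $\mathcal C$ with $\mathcal K\subset\mathcal C\subset\mathcal C_0$, and two functionals $\theta$ and $S$. Put

$$
Z(\mathcal C,\theta)=\int_{\mathcal C}e^{-\theta(q)}\,dq .
$$

Let $\mu$ and $A^2$ be the mean and covariance of the density $e^{-\theta}/Z(\mathcal C,\theta)$ on $\mathcal C$, with $A$ symmetric positive definite. Write $E(\varrho)=\mu+\varrho A\mathbb B$.

A *cut* is a functional $\zeta$ that is nonnegative on $\mathcal K$ and negative somewhere on $E(1/4)$. The second condition can be tested, since it says that $\zeta(\mu)<\|A\zeta\|/4$.

> **Algorithm 2.** Initially $(\mathcal C,\theta,S)=(\mathcal C_0,\delta\tau,0)$. The state is kept from one request to the next. On request $p$, set $W=1/T$ and repeat the following while $W>0$.
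>
> 1. Form $q=\mu-4A^2S$, and write $q=\tau(q)(1,u,v,a,b)$.
> 2. If $\operatorname{exc}(q)<-\delta$, obtain a cut $\zeta$ as in Section 3.3. Replace the state by $(\mathcal C\cap\{\zeta\ge0\},\,\theta+S,\,0)$.
> 3. Otherwise take a *forecast step*:
>    - Put $x=\Pi_X(p-\gamma v)$ and $\ell=\ell_{x,v}+2\delta\tau$.
>    - Let $\lambda$ be the largest number with $\lambda\le\min\{W,\ \ell(q)/(4\|A\ell\|^2)\}$ and $\|A(S+\lambda\ell)\|\le1/48$.
>    - Record $(\lambda,x,v)$. Set $S\leftarrow S+\lambda\ell$ and $W\leftarrow W-\lambda$.
>    - If now $\|AS\|=1/48$, replace the state by $(\mathcal C,\theta+S,0)$.
>
> Return $T\sum\lambda x$, summed over the triples recorded for this request.

An *epoch* is a period during which $(\mathcal C,\theta)$ is unchanged. The moments $\mu$ and $A$ are computed once per epoch.

### 3.3 Consulting the follower

Suppose that $q=\tau(q)(1,u,v,a,b)\in E(1/12)$ has excess below $-\delta$. A generic point of $\mathcal C_0$ is written $q'=\tau(q')(1,u',v',a',b')$.

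**Hypergradient feedback.** Obtain a subgradient $w$ at $u$, and return $\zeta=\ell_{u,w}+\delta\tau$.

**Value feedback.** Let $\tilde h$ denote observed values, and put

$$
\Lambda=\operatorname{arsinh}\frac{288}\delta,\quad r=\frac1{12\sqrt m},\quad s=\frac1{2304\,m^{5/2}\Lambda},\quad \nu=\frac1{24\,m^{3/2}},\quad \Delta=\frac{\delta}{2^{18}m^4\Lambda}.
$$

Observe $\tilde h(u)$. If $\tilde h(u)\le a+5\delta/6$, return

$$
\zeta(q')=\tau(q')\big(b'-\langle v',u\rangle+\tilde h(u)+\Delta\big).\tag{3.3}
$$

Otherwise define

$$
F(q')=\frac{\tau(q')\,(h(u')-a')}{\delta\,\tau(\mu)},\qquad \psi(w)=F(q+Aw)\quad\text{for }w\in\mathbb R^m,\ \|w\|\le\tfrac14 .
$$

Each value of $\psi$ costs one solve. Repeat the following trial until it succeeds.

1. Draw $w$ uniformly from $[-r,r]^m$.
2. Observe the forward and backward difference quotients $\tilde\partial_j^+$ and $\tilde\partial_j^-$ of $\psi$ at $w$, with step $s$, in each coordinate $j$.
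3. Put $\tilde\omega_j=\frac12(\tilde\partial_j^++\tilde\partial_j^-)$, $e_j=\frac12(\tilde\partial_j^+-\tilde\partial_j^-)+\nu$, and
$$
\zeta=\|e\|\,\theta-A^{-1}\tilde\omega .\tag{3.4}
$$
4. If $\zeta(\mu)<\|A\zeta\|/4$, the trial succeeds and returns $\zeta$.

**Discussion.** The inner product in the last line of (3.2) vanishes when $x=u$, and also when $w=v$. If the excess is negative, a subgradient at $x=u$ therefore removes $q$, whatever that subgradient is. If the excess is nonnegative, the forecast $w=v$ gives $\ell_{x,w}(q)\ge0$, whatever point $x$ is played. In both cases $Z$ decreases, and a cut decreases it by a constant factor. Since $Z$ is bounded below, there are few cuts.

## 4 Main Results

The longer proofs are in Section 6. Constants in $O(\cdot)$ are universal unless stated otherwise.

### 4.1 Error structure of the inner loop

The next two lemmas use the rescaled units of Section 3.2. They allow inexact feedback from the outset.

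**Lemma 4.1.** Under hypergradient feedback, Section 3.3 returns a cut after one solve, even if $w$ is only a $\delta$-subgradient. Under value feedback with errors at most $\Delta$, it returns a cut almost surely. The expected number of solves, given the past, is then at most $8m+5$.

**Lemma 4.2.** Let $p_1,\dots,p_T\in\mathbb R^d$ be arbitrary, possibly adaptive, requests. Suppose that every call to Section 3.3 returns a cut. Then Algorithm 2 answers with points $x_1,\dots,x_T\in X$. It completes at most $2304\,m\log(42/\delta)$ epochs and takes $T+O(m\delta^{-2}\log(42/\delta))$ forecast steps. The mean $\bar x$ of its answers satisfies

$$
h(\bar x)-h(u)\le3\delta+\frac1{\gamma T}\sum_{t=1}^T\langle p_t-x_t,x_t-u\rangle\qquad\forall u\in X.\tag{4.1}
$$

Up to the term $3\delta$, this is the inequality that $T$ exact proximal steps would give after averaging. The individual answers need not be close to proximal points.

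### 4.2 Almost sure convergence

The outer loop enters through the following energy estimate.

**Lemma 4.3.** Let Assumptions 2 and 3 hold. Let Step 2 of Algorithm 1 return any points $x_t\in\mathcal X$ that are chosen before $\xi_t$ is drawn. Then

$$
\mathcal E:=\sup_{u\in\mathcal X}\frac1T\sum_{t=1}^T\Big\langle V(x_t)+\frac{p_t-x_t}\gamma,\,x_t-u\Big\rangle
$$

satisfies

$$
\mathbb E\,\mathcal E\le\frac{3LD^2}{2T}+\frac{4\sigma D}{\sqrt T}\le\frac{2\varepsilon}3 .
$$

**Theorem 4.4.** Let Assumptions 1–3 hold. For $j=1,2,\dots$, put $\eta_j=j^22^{-j}$. Let $\bar x^j$ be the output of Algorithm 1 for the operator $V+\eta_j\mathrm{Id}$, with Lipschitz constant $L+\eta_j$ and accuracy $\varepsilon=2^{-j}$. Then $\bar x^j$ converges almost surely to the least-norm solution of (2.1), and $\mathbb E\,\Gamma(\bar x^j)=O(j^22^{-j})$.

The first $j$ runs use $O(4^j)$ samples but only $O(j^2)$ follower solves in expectation. The constants here depend on the problem data.

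### 4.3 Finite-time complexity

**Theorem 4.5 (main theorem).** Let Assumptions 1–3 hold. Algorithm 1 returns $\bar x\in\mathcal X$ with $\mathbb E\,\Gamma(\bar x)\le\varepsilon$, using

$$
T+1=O\Big(1+\frac{LD^2}\varepsilon+\frac{\sigma^2D^2}{\varepsilon^2}\Big)
$$

samples of $V$. All follower solves of leader $i$ take place at points of $\mathcal X_i$. Their number is

- **(a)** $O\big(n_i^2\log(2+NG_iD_i/\varepsilon)\big)$ in expectation, under value feedback;
- **(b)** $O\big(n_i\log(2+NG_iD_i/\varepsilon)\big)$ on every run, under hypergradient feedback.

Averaging $1+\lfloor\sigma^2/(L\varepsilon)\rfloor$ samples per iteration reduces the variance to at most $L\varepsilon$. Then $T=O(1+LD^2/\varepsilon)$, so the $O(1/T)$ rate of [1] is retained.

The next statement transfers known lower bounds to (P). It concerns methods that access the followers only through solves at feasible points.

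**Proposition 4.6.** There is a universal $c>0$ such that any randomized method guaranteeing $\mathbb E\,\Gamma\le\varepsilon$ needs, in the worst case:

1. a budget of $\sigma^2D^2/(64\varepsilon^2)$ samples;
2. $c\,n_i^2/\log n_i$ expected solves by leader $i$ under value feedback, when $\mathcal X_i=\mathbb B$, $G_i$ is a suitable universal constant, $n_i\ge1/c$ and $\varepsilon\le c/\sqrt{n_i}$;
3. $c\,n_i\log(1/\varepsilon)$ expected solves by leader $i$ under hypergradient feedback, when $\mathcal X_i=[-1,1]^{n_i}$, $G_i=1$ and $\varepsilon\le c$.

*Proof.* For the first claim, take $N=1$, $\mathcal X=[-D/2,D/2]$, $h=0$ and $V\equiv\pm4\varepsilon/D$, with Gaussian noise of variance $\sigma^2$. The two gap functions are nonnegative and sum to $4\varepsilon$. Hence the two laws of the samples must be at total variation distance at least $1/2$. For $k$ samples, Pinsker's inequality bounds this distance by $4\varepsilon\sqrt k/(\sigma D)$.

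For the other claims, let $H$ be any Lipschitz convex function on $\mathcal X_i$. Take $\mathcal Y_i=\mathbb R$, $\phi_i(x_i,y)=y-H(x_i)$ and $g_i(x_i,y)=y$, and let all other losses vanish. A follower solve is then an oracle call to $H$, and $\Gamma(x)=H(x_i)-\min H$.

Stop the method at four times its worst-case expected number of solves. By Markov's inequality, it finds a $4\varepsilon$-minimizer of $H$ with probability at least $1/2$. In the stated regimes, this task requires $\Omega(n_i^2/\log n_i)$ exact values on the ball [20], and $\Omega(n_i\log(1/\varepsilon))$ first-order calls on the cube [21]. ∎

Thus the sample count is optimal when the noise term dominates. For fixed $N$ and $\varepsilon\le c/n_i$, bound (b) is optimal up to a constant, and bound (a) is optimal up to logarithmic factors.

### 4.4 Inexact generalization

Define

$$
\Delta_i=\frac{G_iD_i\,\delta_i}{2^{18}(2n_i+3)^4\operatorname{arsinh}(288/\delta_i)} .
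$$

For fixed data, $\Delta_i$ has order $\varepsilon/\log(1/\varepsilon)$. The tolerance in [1] has order $\varepsilon^2$.

**Theorem 4.7.**

**(a)** Theorems 4.4 and 4.5 hold under value feedback if every computed response $\hat y$ satisfies $\|\hat y-y_i(x_i)\|\le\Delta_i/M_i$. They hold under hypergradient feedback if every reported vector is a $(G_iD_i\delta_i)$-subgradient. The errors may be biased and may depend on the past.

**(b)** Suppose only that $\mathbb E[\,\|\hat y-y_i(x_i)\|\mid\text{past}\,]\le\Delta_i/(4M_i)$. Let $\bar Q$ be the sum over all leaders of the bounds in Theorem 4.5(a), and let $\beta\in(0,1)$. Replace each value by the median of an odd number $k\ge8\log(\bar Q/\beta)$ of repeated solves. Then, with probability at least $1-\beta$, the run coincides with a run covered by (a).

## 5 Hierarchical games with a common follower

In a power market, the generating firms may all face a single system operator. The response $y(x)$ then depends on the whole profile, and leader $i$ has the hierarchical term $h_i(x)=g_i(x,y(x))$. This case lies outside (P).

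**Assumption 4.** On a neighborhood of $\mathcal X$, each $h_i$ is continuous and is convex in $x_i$. The operator $\mathcal H(x)=\prod_i\partial_{x_i}h_i(x)$ is monotone on $\mathcal X$, and its values there have norm at most $G$.

Examples are a jointly convex cost borne by all leaders, a convex–concave payment between two leaders, and sums of these with private terms. The equilibria are the zeros of the Minty gap

$$
\Gamma_{\mathcal H}(x)=\sup\{\langle V(u)+v,x-u\rangle:\ u\in\mathcal X,\ v\in\mathcal H(u)\}.
$$

**Theorem 5.1.** Let Assumptions 2(1), 2(3), 3 and 4 hold. Run Algorithm 1 with a single inner loop on $\mathcal X$, using the cuts of Section 6.3. Then $\mathbb E\,\Gamma_{\mathcal H}(\bar x)\le\varepsilon$, with the sample count of Theorem 4.5. The method needs either $O(n\log(2+GD/\varepsilon))$ evaluations of $\mathcal H$, or an expected $O(n^2\log(2+GD/\varepsilon))$ exact follower solves with value feedback.

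## 6 Proof of the Main Theorem

### 6.1 Analysis of the exact scheme

This subsection takes Lemma 4.1 as given. We prove that lemma in Section 6.2, for exact and inexact feedback together.

#### Proof of Lemma 4.2

*Step 1: progress within an epoch.* Suppose that $Z(\mathcal C,\theta)<\infty$ at the start of the epoch. This holds initially, and Step 2 propagates it. Since $\mathcal C\supset\mathcal K_0$ has interior points, Lemma A.2 applies.

Throughout the epoch $\|AS\|\le1/48$. Hence $q\in E(1/12)\subset\mathcal C$, so $v\in\mathbb B$, and Lemma A.2(d) gives $\tau(q)\ge\frac34\tau(\mu)$. Define

$$
\Phi(S)=S(\mu)-2\|AS\|^2,
$$

whose gradient at $S$ is $q$. In a forecast step, (3.2) gives

$$
\ell(q)=\tau(q)(\operatorname{exc}(q)+2\delta)\ge\delta\tau(q)>0 .
$$

Therefore $\lambda>0$, and

$$
\Phi(S+\lambda\ell)-\Phi(S)=\lambda\ell(q)-2\lambda^2\|A\ell\|^2\ge\tfrac12\lambda\ell(q).\tag{6.1}
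$$

In particular, $\Phi(S)\ge0$ at all times.

Call a forecast step *full* if $\lambda=\ell(q)/(4\|A\ell\|^2)$. Both functionals $13\tau\pm\ell$ are nonnegative on $\mathcal C$. Lemma A.2(d) and the triangle inequality give $\|A\ell\|\le39\tau(\mu)$. By (6.1), a full step increases $\Phi$ by at least

$$
\frac{\ell(q)^2}{8\|A\ell\|^2}\ge\frac{\delta^2}{8\cdot52^2}.
$$

*Step 2: decrease of $Z$.* Let $Q$ have density $e^{-\theta}/Z(\mathcal C,\theta)$ on $\mathcal C$. At any moment of the epoch, Lemma A.2(e) gives

$$
\frac{Z(\mathcal C,\theta+S)}{Z(\mathcal C,\theta)}=\mathbb E\,e^{-S(Q)}\le e^{-\Phi(S)-\|AS\|^2}.\tag{6.2}
$$

If the epoch ends with a cut $\zeta$, then $\mathbb P(\zeta(Q)<0)\ge1/e-1/4>1/9$ by Lemma A.2(c). The Cauchy–Schwarz inequality and Lemma A.2(e), applied to $2S$, give

$$
\frac{Z(\mathcal C\cap\{\zeta\ge0\},\theta+S)}{Z(\mathcal C,\theta)}
\le\Big(\frac89\,\mathbb E\,e^{-2S(Q)}\Big)^{1/2}\le\sqrt{\frac89}\;e^{-\Phi(S)} .
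$$

If the epoch ends without a cut, then $\|AS\|^2=1/2304$ in (6.2). In either case, a completed epoch lowers $\log Z$ by at least $\Phi(S)+1/2304$.

*Step 3: counting.* At every moment,

$$
\theta+S=\delta\tau+\sum\lambda\,(\ell_{x,v}+2\delta\tau),\tag{6.3}
$$

where the sum runs over all triples recorded so far, and $\sum\lambda\le1$. Thus $\theta+S\le14\tau$ on $\mathcal C_0$.

Let $\upsilon$ be the volume of $X\times\mathbb B$. Integrating along rays gives

$$
Z(\mathcal C_0,\delta\tau)=64\,\upsilon\,(m-1)!\,\delta^{-m},\qquad
Z(\mathcal C,\theta+S)\ge Z(\mathcal K_0,14\tau)=\upsilon\,(m-1)!\,14^{-m}.
$$

Suppose that $J$ epochs have been completed and $J'$ full steps have been taken. Steps 1 and 2, with (6.2) for the current epoch, imply

$$
\frac J{2304}+\frac{J'\delta^2}{8\cdot52^2}\le\log64+m\log\frac{14}\delta\le m\log\frac{42}\delta .
$$

A forecast step that is not full completes a request or an epoch. This proves termination and both counts. Each answer is a convex combination of points of $X$, so it lies in $X$.

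*Step 4: the inequality.* After the last request, $\sum\lambda=1$ and $\sum\lambda x=\bar x$. By (6.2) and Lemma A.2(a), the functional $\theta+S$ is nonnegative on $\mathcal C$, and hence on $\mathcal K$.

Let $\bar v\in\mathbb B$ be a subgradient of $h$ at $\bar x$, so that $h^*(\bar v)=\langle\bar v,\bar x\rangle-h(\bar x)$. For $u\in X$, evaluate (6.3) at $(1,u,\bar v,h(u),h^*(\bar v))\in\mathcal K$. The terms $\langle\bar v,\bar x\rangle$ cancel, leaving

$$
h(\bar x)-h(u)\le3\delta+\sum\lambda\langle v,x-u\rangle .
$$

For a triple recorded during request $t$, we have $x=\Pi_X(p_t-\gamma v)$. Hence $\gamma\langle v,x-u\rangle\le\langle p_t-x,x-u\rangle$. The right side is concave in $x$, so Jensen's inequality within each request gives

$$
\sum\lambda\langle v,x-u\rangle\le\frac1{\gamma T}\sum_{t=1}^T\langle p_t-x_t,x_t-u\rangle.\tag{6.4}
$$

This proves (4.1). ∎

#### Proof of Lemma 4.3

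Put $U_t=\hat V_t-V(x_t)$. These are martingale differences with $\mathbb E\|U_t\|^2\le\sigma^2$. The updates give

$$
V(x_t)+\frac{p_t-x_t}\gamma=\frac{z_t-z_{t+1}}\gamma-U_t .
$$

Moreover,

$$
2\langle z_t-z_{t+1},x_t-u\rangle=\|z_t-u\|^2-\|z_{t+1}-u\|^2+\|z_{t+1}-x_t\|^2-\|z_t-x_t\|^2 .
$$

Let $\alpha_t=\mathbb E\|z_{t+1}-x_t\|^2$ and $\beta_t=\mathbb E\|z_t-x_t\|^2$. Then $\alpha_0=0$ and $\mathbb E\|x_t-x_{t-1}\|^2\le2\beta_t+2\alpha_{t-1}$. Since $4\gamma^2L^2\le1/2$,

$$
\alpha_t\le2\gamma^2L^2\,\mathbb E\|x_t-x_{t-1}\|^2+2\gamma^2\,\mathbb E\|U_t-U_{t-1}\|^2
\le\tfrac12(\beta_t+\alpha_{t-1})+4\gamma^2\sigma^2 .
$$

Summing gives $\sum_{t=1}^T(\alpha_t-\beta_t)\le8\gamma^2\sigma^2T$.

For the noise term, every $u\in\mathcal X$ satisfies

$$
-\sum_t\langle U_t,x_t-u\rangle\le-\sum_t\langle U_t,x_t-x_0\rangle+D\Big\|\sum_tU_t\Big\| .
$$

The right side does not depend on $u$, and its mean is at most $\sigma D\sqrt T$. Telescoping, with $\|z_1-u\|\le D$, yields

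$$
\mathbb E\,\mathcal E\le\frac{D^2}{2\gamma T}+4\gamma\sigma^2+\frac{\sigma D}{\sqrt T}
\le\frac{3LD^2}{2T}+\frac{(2\sqrt2+1)\,\sigma D}{\sqrt T}.
$$

Finally, $2\sqrt2+1\le4$, and (3.1) bounds each of $3LD^2/(2T)$ and $4\sigma D/\sqrt T$ by $\varepsilon/3$. ∎

#### Proof of Theorem 4.5

In the original units, (4.1) holds for leader $i$ with $3G_iD_i\delta_i\le\varepsilon/(3N)$ in place of $3\delta$. Summing over the leaders gives

$$
\frac1T\sum_{t=1}^T\langle V(x_t),x_t-u\rangle+h(\bar x)-h(u)\le R:=\mathcal E+\frac\varepsilon3\qquad\forall u\in\mathcal X.\tag{6.5}
$$

By Lemma 4.3, $\mathbb ER\le\varepsilon$. Monotonicity gives $\langle V(u),x_t-u\rangle\le\langle V(x_t),x_t-u\rangle$, so $\Gamma(\bar x)\le R$.

Apart from one normalizing solve, follower solves occur only in Section 3.3. Each call to that procedure completes an epoch. Lemmas 4.1 and 4.2, with $m=2n_i+3$, now give (a) and (b). ∎

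#### Proof of Theorem 4.4

Let $s_j$ be the solution of (2.1) for the operator $V^j=V+\eta_j\mathrm{Id}$. Since $\eta_j\to0$, the points $s_j$ converge to the least-norm solution of (2.1) for $V$. This is the classical Tikhonov limit; see [1, Proposition 3.1].

Let $R_j$ be the right side of (6.5) in run $j$, so that $\mathbb ER_j\le2^{-j}$. Take $u=s_j$. Strong monotonicity, Jensen's inequality and the definition of $s_j$ give

$$
R_j\ge\langle V^j(s_j),\bar x^j-s_j\rangle+h(\bar x^j)-h(s_j)+\eta_j\|\bar x^j-s_j\|^2\ge\eta_j\|\bar x^j-s_j\|^2 .
$$

Hence $\mathbb E\sum_j\|\bar x^j-s_j\|^2\le\sum_jj^{-2}<\infty$, and so $\bar x^j-s_j\to0$ almost surely.

Since $\langle x,u-x\rangle\le\|u\|^2/4$, inequality (6.5) also gives

$$
\Gamma(\bar x^j)\le R_j+\frac{\eta_j}4\max_{u\in\mathcal X}\|u\|^2 .
$$

The counts follow by summing those of Theorem 4.5. ∎

### 6.2 Analysis of the inexact scheme

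#### Proof of Lemma 4.1

*Hypergradient feedback.* By (3.2), $\zeta(q)=\tau(q)(\operatorname{exc}(q)+\delta)<0$. For $q'\in\mathcal K$,

$$
a'+b'\ge h(u')+\langle v',u\rangle-h(u)\ge\langle w,u'-u\rangle+\langle v',u\rangle-\delta,
$$

which says that $\zeta(q')\ge0$.

*Value feedback, first case.* The functional (3.3) is nonnegative on $\mathcal K$, because $b'\ge\langle v',u\rangle-h(u)$ there. Also,

$$
\zeta(q)\le\tau(q)\big(\operatorname{exc}(q)+5\delta/6+\Delta\big)<0 .
$$

*Value feedback, second case.* The function $F$ is a perspective function, so it is convex and positively homogeneous on $\mathcal C_0$. It is nonpositive on $\mathcal K$.

For $\|w\|\le1/4$, Lemma A.2(d) shows that $q+Aw\in E(1/3)\subset\operatorname{int}\mathcal C$ and $\tau(q+Aw)\le2\tau(\mu)$. This has three consequences.

- The function $\psi$ is convex and $|\psi|\le12/\delta$. Hence it is $(288/\delta)$-Lipschitz on the ball of radius $1/6$, which contains all trial points.
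- Observed values of $\psi$ have error at most $2\Delta/\delta$. So the observed quotients differ from the true quotients $\partial_j^\pm$ by at most $4\Delta/(\delta s)\le\nu$.
- All solves take place in $X$.

Moreover, $\tau(q)\ge\frac34\tau(\mu)$ gives $\psi(0)\ge\frac34\big(\frac56-\frac\Delta\delta\big)\ge\frac12$.

We first show that every trial gives $\zeta\ge0$ on $\mathcal K$. Let $\omega$ be a subgradient of $\psi$ at the sampled point $w$. Then $\partial_j^-\le\omega_j\le\partial_j^+$, and so $\|\tilde\omega-\omega\|\le\|e\|$.

The functional $\chi=A^{-1}\omega$ is a subgradient of $F$ at $q+Aw$. By homogeneity, $\chi\le F$ on $\mathcal C_0$ and $\chi(q+Aw)=\psi(w)$. For $q'\in\mathcal C$, Lemma A.2(a) gives $|\langle\tilde\omega-\omega,A^{-1}q'\rangle|\le\|e\|\,\theta(q')$. Therefore (3.4) satisfies

$$
-\chi\le\zeta\le2\|e\|\,\theta-\chi\qquad\text{on }\mathcal C.\tag{6.6}
$$

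In particular, $\zeta\ge-F\ge0$ on $\mathcal K$.

We next show that a trial succeeds with probability at least $1/4$. Put

$$
\kappa_j=\operatorname{arsinh}\partial_j^+-\operatorname{arsinh}\partial_j^-\ge0 .
$$

Fix all coordinates of $w$ except the $j$-th, and let $\varphi(t)$ be the value of $\operatorname{arsinh}\partial_j^+$ when $w_j=t$. Then $|\varphi|\le\Lambda$ and $\kappa_j=\varphi(w_j)-\varphi(w_j-s)$. The mean of $\kappa_j$ over $w_j$ is thus

$$
\frac1{2r}\Big(\int_{r-s}^r\varphi-\int_{-r-s}^{-r}\varphi\Big)\le\frac{s\Lambda}r.\tag{6.7}
$$

It follows that $\mathbb E\sum_j\kappa_j\le1/(192m)$. By Markov's inequality, $\sum_j\kappa_j\le1/(48m)$ with probability at least $3/4$. Since $\psi(w)+\psi(-w)\ge2\psi(0)\ge1$, we also have $\psi(w)\ge1/2$ with probability at least $1/2$.

Both events therefore hold with probability at least $1/4$, and neither depends on the errors made during the trial. Suppose that both hold.

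The mean value theorem for $\sinh$, together with $\cosh(x+y)\le e^{|y|}\cosh x$, gives

$$
\partial_j^+-\partial_j^-\le\kappa_j\,e^{\kappa_j}\sqrt{1+\omega_j^2}\le2\kappa_j(1+\|\omega\|).
$$

Since $0\le e_j\le\frac12(\partial_j^+-\partial_j^-)+2\nu$, we obtain

$$
4m\|e\|\le\frac{1+\|\omega\|}{12}+8m^{3/2}\nu=\frac5{12}+\frac{\|\omega\|}{12}.
$$

Here $\omega\ne0$, because $\chi(q+Aw)=\psi(w)>0$. Consider the point

$$
q'=q+Aw+\frac{A\omega}{12\|\omega\|}\in E(1/4).
$$

Lemma A.2(b) and (d) give $\theta(q')\le2m$. Also $\chi(q')=\psi(w)+\|\omega\|/12$. By (6.6), $\zeta(q')\le\frac5{12}-\frac12<0$, so the trial succeeds.

Each trial costs $2m+1$ solves. The expected total is at most $1+4(2m+1)=8m+5$. ∎

#### Proof of Theorem 4.7

After rescaling, the conditions in (a) give the error bounds of Lemma 4.1. Section 6.1 uses the feedback only through that lemma and the bound $|h|\le2$. This proves (a).

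For (b), Markov's inequality shows that each solve gives a value error above $\Delta_i$ with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, a median has error above $\Delta_i$ with conditional probability at most $e^{-k/8}$.

Consider the run in which each median is clipped to within $\Delta_i$ of the true value. Its value errors are those allowed in (a), so it requests at most $\bar Q$ medians in expectation. The actual run agrees with it unless some median is clipped. This has probability at most $\bar Qe^{-k/8}\le\beta$. ∎

### 6.3 Proof of Theorem 5.1

Rescale as in Section 3.2, using $G$, $D$ and $d=n$, and put $\delta=\min\{1,\varepsilon/(9GD)\}$. Now $X$ has diameter at most $1$, and $\mathcal H$ takes values in $\mathbb B$.

Let $\mathcal G$ be the graph of $\mathcal H$ over $X$. Redefine $\mathcal K$ as the convex cone generated by $\mathcal K_0$ and the points

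$$
(1,u',v',\langle u',v'\rangle,0),\qquad(u',v')\in\mathcal G.\tag{6.8}
$$

Call $w\in\mathbb B$ *admissible at $u$* if $\langle v'-w,u'-u\rangle\ge-\delta$ for all $(u',v')\in\mathcal G$.

When $\operatorname{exc}(q)<-\delta$, we use $\zeta=\ell_{u,w}+\delta\tau$ with $w$ admissible at $u$. By (3.2), $\zeta$ is negative at $q$ and nonnegative at the points (6.8). It is nonnegative on $\mathcal K_0$ because $a'+b'\ge6$ there. Hence it is a cut.

Steps 1–3 of the proof of Lemma 4.2 apply unchanged. In Step 4, evaluate (6.3) at a point (6.8) and use (6.4). This gives

$$
\langle v',\bar x-u'\rangle\le3\delta+\frac1{\gamma T}\sum_{t=1}^T\langle p_t-x_t,x_t-u'\rangle .
$$

In the original units, monotonicity of $V$ yields $\Gamma_{\mathcal H}(\bar x)\le\mathcal E+\varepsilon/3$. Lemma 4.3 gives the claimed accuracy.

It remains to find admissible vectors. Any $w\in\mathcal H(u)$ is admissible by monotonicity, which proves the first count.

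Under value feedback, note that $u\in\operatorname{int}X$ by Lemma A.2(d). Choose $0<r\le\delta/(4\sqrt n)$ with $u+[-2r,2r]^n\subset X$, and put $s=r\delta/(4n)$. Draw $x$ uniformly from $u+[-r,r]^n$. For each coordinate $j$, let $i$ be the leader who owns it, and compute the quotients $\partial_j^\pm$ of $h_i$ at $x$ with step $s$. This takes $2n+1$ solves.

These quotients lie in $[-1,1]$, and they bracket the coordinates of any $\hat w\in\mathcal H(x)$. The calculation (6.7), without the arsinh, gives

$$
\mathbb E\sum_j(\partial_j^+-\partial_j^-)\le\frac{ns}r=\frac\delta4 .
$$

Repeat until this sum is at most $\delta/2$, which takes at most two trials in expectation. Then put $w=\Pi_{\mathbb B}(\partial^+)$, so that $\|w-\hat w\|\le\delta/2$. For $(u',v')\in\mathcal G$,

$$
\langle v'-w,u'-u\rangle\ge\langle v'-\hat w,u'-x\rangle-2\|x-u\|-\|w-\hat w\|\ge-\delta .
$$

So $w$ is admissible, which proves the second count. ∎

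## 7 Conclusion

In a monotone stochastic hierarchical game, the leaders need no more samples, in order of magnitude, than they would without followers. At the same time, at high accuracy and up to logarithmic factors, each leader needs no more follower solves than it would without rivals or noise.

These are oracle bounds, and their constants are large. As in the center-of-gravity method, we take the mean and covariance of an explicit log-concave density as exactly computable. Leader $i$ does this $O(n_i\log(2/\delta_i))$ times, without samples or solves, and we have not analyzed the arithmetic cost. A practical implementation remains open, as does the logarithmic gap under value feedback.

## Appendix A. Auxiliary Facts

**Fact A.1** ([22, Lemmas 5.4, 5.5 and 5.7]). Let $Y$ be a real random variable with a log-concave density, mean $0$ and variance $1$. Then $\mathbb P(Y\le0)\ge1/e$, the density is at most $1$, and $\mathbb P(|Y|>t)\le e^{1-t}$ for all $t\ge0$.

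**Lemma A.2.** Let $\mathcal C\subset\mathcal C_0$ be a closed convex cone with interior points, and suppose that $Z(\mathcal C,\theta)<\infty$. Let $Q$ have density $e^{-\theta}/Z(\mathcal C,\theta)$ on $\mathcal C$. Then its mean $\mu$ and covariance $A^2\succ0$ exist, and the following hold.

- **(a)** $\|A^{-1}q\|\le\theta(q)$ for all $q\in\mathcal C$.
- **(b)** $\theta(\mu)=m$.
- **(c)** If $\zeta\ne0$, $\varrho\ge0$ and $\zeta(\mu)\le\varrho\|A\zeta\|$, then $\mathbb P(\zeta(Q)<0)\ge1/e-\varrho$.
- **(d)** $E(1/3)\subset\operatorname{int}\mathcal C$. If $\zeta\ge0$ on $\mathcal C$, then $\|A\zeta\|\le3\zeta(\mu)$, and so $|\zeta(q)-\zeta(\mu)|\le3\varrho\,\zeta(\mu)$ for $q\in E(\varrho)$.
- **(e)** If $\|AS\|\le1/7$, then $\mathbb E\,e^{-S(Q)}\le\exp(-S(\mu)+\|AS\|^2)$.

*Proof.* (a) Fix $q\in\mathcal C\setminus\{0\}$. A line parallel to $q$ that meets $\mathcal C$ does so in a half-line with direction $q$. By Fubini's theorem, finiteness of $Z$ forces $\theta(q)>0$. By compactness, $\theta$ dominates a positive multiple of the norm on $\mathcal C$, so all moments exist. The covariance is positive definite because $Q$ has a density.

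Conditionally on its line, $Q$ is the endpoint plus $q$ times an exponential variable of rate $\theta(q)$. The law of total covariance gives $A^2\succeq qq^\top/\theta(q)^2$, which is (a).

(b) Differentiate the identity $Z(\mathcal C,t\theta)=t^{-m}Z(\mathcal C,\theta)$ at $t=1$.

(c) Linear images of log-concave laws are log-concave. So Fact A.1 applies to $Y=\zeta(Q-\mu)/\|A\zeta\|$, and it gives $\mathbb P(Y<-\varrho)\ge1/e-\varrho$.

(d) Since $1/3<1/e$, part (c) shows that every nonzero $\zeta$ that is nonnegative on $\mathcal C$ has $\zeta(\mu)>\|A\zeta\|/3$. Every such $\zeta$ is therefore positive on $E(1/3)$. The separation theorem places $E(1/3)$ in the interior of $\mathcal C$.

(e) Assume $S\ne0$, and put $t=\|AS\|$ and $Y=-S(Q-\mu)/t$. The tail bound of Fact A.1 gives $\mathbb E|Y|^k\le e\,k!$. Hence, for $t\le1/7$,

$$
\mathbb E\,e^{tY}\le1+\frac{t^2}2+\frac{e\,t^3}{1-t}\le1+t^2\le e^{t^2}.\qquad∎
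$$
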